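# Secure Multi-Layer IoT Network Design Is NP-Hard for Unboundedly Many Layers but Has an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet of Things (IoT) network can be defended against jamming by redundant links or by costlier protected links. Chen, Touati and Zhu gave the cheapest design in closed form for two layers of devices, under conditions on the layer sizes, and proposed extending it to more layers. We determine how far such an extension can go in their model, which has uniform link costs and no parallel links. When the number $L$ of layers is part of the input, optimal design is strongly NP-hard. This holds even if all but $\sqrt n$ of the $n$ devices need to survive only one attack. Under the Exponential Time Hypothesis, time $2^{o(L)}n^{O(1)}$ does not suffice. Conversely, for every fixed $\varepsilon>0$, a design within a factor $1+\varepsilon$ of the optimum can be found in time polynomial in $n$, for any layers, security levels and cost ratio.

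**Index Terms:** Optimal design, multi-layer networks, protected links, NP-hardness, approximation scheme.

## I. Introduction

Devices in a mission-critical IoT differ in importance. On a battlefield, aerial vehicles may have to stay connected under heavy jamming, ground vehicles under moderate jamming, and sensors only after an isolated failure. The designer can meet these needs with many ordinary links, with a few links that cannot be jammed, or with a mixture.

Chen, Touati and Zhu [1] solved this problem for two layers, under size and parity conditions. One of three designs is then optimal: no protection, a protected tree on the critical layer, or a protected spanning tree. They left more than two layers as future work.

A general solution looks plausible. There is no input graph, all links of one kind have the same price, and the requirements are nested. An instance is just a list of security levels and one cost ratio. We show that such a list can nevertheless encode satisfiability.

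Our contributions are the following.

1. With an unbounded number of layers, optimal design is strongly NP-hard (Proposition 1).
2. There are instances with arbitrarily large $L$ in which every optimal network has $\Omega(L)$ protected trees, all of different sizes (Corollary 1).
3. The problem has a polynomial-time approximation scheme (Proposition 2). It has no fully polynomial one unless P = NP (Corollary 2).

### A. Related Work

Design with protection was studied for node attacks by Dziubiński and Goyal [2], and for link attacks on one layer by Bravard, Charroin and Touati [3]. We use the contraction of protected links from [1], [3].

Without protected links, the problem is uniform-cost network synthesis. It was solved for arbitrary pairwise requirements by Chou and Frank with parallel links [4], and by Frank and Chou without them [5]. Our lower bound shows that adding protected links to the setting of [5] makes it intractable, even for nested requirements.

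The related hardness results we know of encode the hard instance in a given graph. Examples are augmentation without parallel edges [6] and flexible graph connectivity, where a given graph has safe and unsafe edges [7]. For the latter, and for its extension to a fixed number of edge tiers, logarithmic approximations are known and the problem is APX-hard (see [8]). These results imply neither of our two propositions.

Several of our tools are classical. The reduction uses a supply–demand condition of Gale's type [9]. Raising connectivity by degree-preserving exchanges goes back to Edmonds [10], and we control the exchanges with Mader's theorem [11]. We also use Frank's uncrossing inequality [12], and we round a configuration linear program as in bin packing [13].

### B. Organization of the Paper

Section II states the model. Section III proves the lower bound and then develops the approximation scheme. Section IV gives a small example, and Section V concludes.

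## II. Heterogeneous Multi-Layer IoT Network Design Formulation

The $n$ nodes form layers $\mathcal S_1,\dots,\mathcal S_L$ with sizes $n_1,\dots,n_L$ and levels $0\le k_1<\dots<k_L$. Any two nodes may be joined by at most one link, protected or non-protected. A network is *resistant* if, for each $\ell$, the nodes of $\mathcal S_\ell\cup\dots\cup\mathcal S_L$ stay mutually connected after the removal of at most $k_\ell$ non-protected links. Paths may use any nodes.

A non-protected link costs $1$ and a protected link costs $c\ge1$. We write OPT for the least cost of a resistant network. For $L=2$ this is the problem of [1]. The input lists the level of every node.

The *requirement* $r_i$ of node $i$ is its level plus one. We number the nodes so that $r_1\ge\dots\ge r_n$. Let $d(X)$ be the number of links leaving $X$. A network is resistant if and only if every nonempty proper node set $X$ that no protected link leaves satisfies

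$$d(X)\ge\min\Big\{\max_{i\in X}r_i,\ \max_{i\notin X}r_i\Big\}.\tag{1}$$

***Network Contraction:*** The components of the graph of protected links, including single nodes, are *clusters*. Cluster $a$ has size $s_a$. The *root* $\rho$ is the cluster of node 1. Every other cluster has *demand* $R_a=\max_{i\in a}r_i$.

A loopless multigraph $G$ on the clusters is *admissible* if it has at most $s_as_b$ edges between any $a$ and $b$. A pair attaining this limit is *saturated*. Let $|G|$ be the number of edges, and let $\lambda_G(a)$ be the maximum number of edge-disjoint paths from $a$ to $\rho$, with $\lambda_G(\rho)=\infty$. An admissible $G$ is *feasible* if $\lambda_G(a)\ge R_a$ for all $a\ne\rho$.

By (1) and Menger's theorem, a design amounts to a partition into clusters and a feasible $G$. With $z$ clusters it costs $c(n-z)+|G|$.

***Remark:*** If parallel links were allowed, cluster sizes would impose no limits. For each number $p$ of protected links, one tree on nodes $1,\dots,p+1$ would be best, since it minimizes every entry of the sorted demand list. The problem would then reduce to [4].

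## III. Analytical Results and Near-Optimal IoT Network Design

### A. A Lower Bound on the Complexity of Optimal Design

**Proposition 1.** *When $L$ is part of the input, deciding whether $\mathrm{OPT}\le C$ is NP-complete. This holds even if $k_1=1$, $k_L\le n^{0.7}$, $n_1\ge n-\sqrt n$, and $c$ is an integer at most $n$. Under the Exponential Time Hypothesis, no algorithm decides it in time $2^{o(L)}n^{O(1)}$.*

The idea is that a link between two critical clusters serves both, and clusters of similar size admit the most such links. We choose the levels so that the cheapest lists of cluster sizes correspond to truth assignments. The less critical nodes then fit in at no further cost exactly when the assignment is satisfying.

We begin with a cost bound valid for every instance. Fix $Q\le n$. Let $\mathbf s=(s_1,\dots,s_z)$ be positive integers with sum $Q$ and partial sums $b_a$. Put $T_a=r_{b_{a-1}+1}$ for $a\ge2$. Put $T_1=T_2$, or $T_1=0$ if $z=1$. Define

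$$\Phi(\mathbf s)=c(Q-z)+\sum_aT_a-\sum_{a<b}s_as_b .$$

**Lemma 1.** *In a resistant network with $p$ protected links, order the clusters meeting $\{1,\dots,Q\}$ by least node. Let the $a$-th contain $s_a$ of these nodes, and put $y=p-(Q-z)\ge0$. Then the cost is at least $\Phi(\mathbf s)+y(c-Q-y)$.*

*If $y=0$ and the cost equals $\Phi(\mathbf s)$, then the nodes beyond $Q$ are pairwise non-adjacent single-node clusters, and the $a$-th cluster has exactly $D_a:=T_a-s_a(Q-s_a)$ links to them.*

*Proof.* The least node of the $a$-th cluster is at most $b_{a-1}+1$. By (1), this cluster has degree at least $T_a$, also for $a=1$. These clusters contain at most $y$ nodes beyond $Q$. So at most $\sum_{a<b}s_as_b+y(Q+y)$ links are counted twice in the sum of their degrees, which gives the bound.

If $y=0$, no protected link meets a node beyond $Q$. Equality then forces all degrees to equal $T_a$, all pairs of these clusters to be saturated, and every link to meet $\{1,\dots,Q\}$. ∎

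***The Instance:*** Take a formula with $m\ge2$ clauses of exactly three literals. Put

$$q=6m+2,\qquad \Delta=3m+1,\qquad \Lambda=3q.$$

Let $s$ be a multiple of 4. We write $O^*(f)$ for a quantity of absolute value at most $f$ times a fixed polynomial in $m$, independent of $s$. All comparisons below hold once $s$ is a sufficiently large fixed polynomial in $m$, and we choose it so.

Divide the indices $3,\dots,q$ into consecutive blocks, giving a variable with $t$ occurrences a block $a_0+1,\dots,a_0+2t$. On this block define three sequences.

- Put $w_{a_0+j}=\min(j,2t-j)$.
- Put $\gamma_a=\Delta w_a$, except that $\gamma_{a_0+t}=\Delta t+t$.
- If the $j$-th occurrence lies in clause $i$, let $(\pi_{a_0+j},\pi_{a_0+t+j})$ be $(i+1,i-1)$ for a positive occurrence and $(i,i)$ for a negated one.

Also put $w_a=\gamma_a=0$ for $a=0,1,2$, and $\pi_1=\pi_2=2\Delta$. There are four kinds of nodes, in the following order.

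*Core nodes.* They form $q$ consecutive segments, of sizes $\bar s_a=s+\Delta(q-a)$ and total size $N=qs+O^*(1)$. The first $w_{a-1}$ nodes of segment $a$ have requirement

$$\bar R_a=(\Lambda+1)s^2+\Lambda s\big(\pi_a+\Delta(q-a)\big),$$

and its other nodes have requirement $\bar R_a-\gamma_{a-1}$. Note that $\bar R_a-\bar R_{a+1}\ge\Lambda s$.

*Hubs.* There are $g=5s$ hubs. Put

$$Q=N+g,\qquad j_i=(\Lambda+2)s-Q+\Lambda i,\qquad M=j_{2\Delta+1}.$$

Each hub has requirement $F=N+M+(g-1)(s+1)=5s^2+O^*(s)$.

*Relays.* There are $M$ relays. The $v$-th has requirement $g+N-\alpha_v$, where

$$\alpha_v=\begin{cases}0,&v\le j_{-1},\\ 5s/4,& j_{-1}<v\le j_1,\\ 6(i-1)s,& j_{i-1}<v\le j_i,\ \ 2\le i\le m,\\ N,& v>j_m.\end{cases}$$

*Sensors.* There are $s\binom g2$ sensors, each with requirement 2.

The requirements are non-increasing in this order. Finally, set

$$c=(\Lambda+\tfrac12)s^2,\qquad C=\Phi(\bar s_1,\dots,\bar s_q,1,\dots,1),$$

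where the list ends with $g$ ones.

Given a truth assignment, put $u_a=w_a$ on the blocks of true variables and $u_a=0$ elsewhere. The *code* of the assignment is the list $(s_1,\dots,s_q,1,\dots,1)$ with $s_a=\bar s_a+u_a-u_{a-1}$.

**Lemma 2.** *The minimum of $\Phi$ is $C$, and the minimizers are exactly the codes.*

*Proof.* View a list as a division of $1,\dots,Q$ into intervals, and consider a minimizer.

*Step 1: the hubs are alone.* If an interval of length at least two ends in a hub, splitting off that hub changes $\Phi$ by at most $2F-c<0$. So the core is divided into some number $q'$ of intervals, followed by $g$ ones. Since $\sum_{a<b}s_as_b=(Q^2-\sum_as_a^2)/2$, the function $\Phi$ equals a constant plus

$$\Phi_0=\sum_{a\le q'}\big(T_a-c+\tfrac12s_a^2\big).$$

The list defining $C$ has $\Phi_0=qs^2+O^*(s)$.

*Step 2: $q'=q$.* If $q'=1$, then $\Phi_0\ge N^2/2-c\ge(q+1)s^2$, because $q\ge14$. Otherwise $T_a-c=s^2/2+O^*(s)$ for all $a\le q'$, which excludes $q'\ge3q$. For $2\le q'<3q$,

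$$\Phi_0=qs^2+\frac{(q'-q)^2}{2q'}s^2+\frac12\sum_{a\le q'}\Big(s_a-\frac N{q'}\Big)^2+O^*(s).$$

Hence $q'=q$, and the offsets $u_a=b_a-(\bar s_1+\dots+\bar s_a)$ are $O^*(\sqrt s)$, with $u_0=u_q=0$.

*Step 3: no offset is negative.* Expanding the squares and using $\bar s_a-\bar s_{a+1}=\Delta$ gives

$$\Phi-C=(T_2-\bar R_2)+\sum_{a=1}^{q-1}\big(T_{a+1}-\bar R_{a+1}+\Delta u_a\big)+\frac12\sum_{a=1}^q(u_a-u_{a-1})^2.$$

If $u_a\ge0$, then $T_{a+1}-\bar R_{a+1}=-\gamma_a\mathbf 1[u_a\ge w_a]$. If $u_a<0$, this difference is at least $\Lambda s-O^*(1)$. All negative terms total $O^*(\sqrt s)$, so a negative offset would give $\Phi>C$.

*Step 4: the offsets form an assignment.* We now have

$$\Phi-C=\Delta\sum_a\big(u_a-w_a\mathbf 1[u_a\ge w_a]\big)+\frac12\sum_a(u_a-u_{a-1})^2-\sum_{\text{variables}}t\,\mathbf 1[u_{a_0+t}\ge t].$$

Each term of the first sum is a nonnegative integer, and it vanishes exactly when $u_a\in\{0,w_a\}$. The last sum is at most $3m<\Delta$. So $u_a\in\{0,w_a\}$ for all $a$. In particular, $u$ vanishes at $a_0$ and $a_0+2t$ for every block.

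If $u_{a_0+t}=0$, the block contributes at least zero, with equality only if $u=0$ on it. If $u_{a_0+t}=t$, its squared differences sum to at least $\sum|u_a-u_{a-1}|\ge2t$. It again contributes at least zero, with equality only if $u=w$ on it. Conversely, the same formula gives $\Phi=C$ for every code. ∎

For a code, let $D_a$ be as in Lemma 1, and define

$$\psi(j)=\sum_{a\le q}(js_a-D_a)^+,\qquad A(j)=\sum_{v\le j}\alpha_v .$$

**Lemma 3.** *For every code and every $a\le q$, we have $D_a=(2q-3)s^2+O^*(s)$ and $D_a\le Ms_a$. The assignment satisfies the formula if and only if*

$$\psi(j)\le A(j)\quad\text{for all }0\le j\le M.\tag{2}$$

*Proof.* The estimate follows from $Q=(q+5)s+O^*(1)$. Writing $s_a=s+\sigma_a$, we obtain for $-1\le i\le2\Delta+1$

$$j_is_a-D_a=(s+\sigma_a)\big((\Lambda+1)s+\Lambda i-\sigma_a\big)-T_a=\Lambda s\,(i-\pi'_a)+O^*(1).$$

Here $\pi'_a=\pi_a-(u_a-u_{a-1})$ for $a\ge2$, and $\pi'_1=\Delta$ because $T_1=T_2$. All $\pi'_a$ lie in $[0,2\Delta]$. Hence $D_a\le Ms_a$, and $\psi(j)=0$ for $j\le j_{-1}$.

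The two indices of a literal in clause $i$ have $\pi'$-values $i,i$ if the literal is true, and $i-1,i+1$ in some order if it is false. Also $\pi'_1,\pi'_2>m$. If clause $i$ has $f_i$ false literals, it follows that for $1\le i\le m$

$$\psi(j_i)=\Lambda s\big(3i(i-1)+f_i\big)+O^*(1),\qquad A(j_i)=\Lambda s\big(3i(i-1)+\tfrac52\big).$$

Thus (2) holds at $j_1,\dots,j_m$ exactly when all $f_i\le2$.

These points suffice. Between consecutive members of $j_{-1},j_1,\dots,j_m$, the function $A$ is linear and $\psi$ is convex. Beyond $j_m$, the slope of $A$ is $N$ and that of $\psi$ is at most $N$. ∎

*Proof of Proposition 1.* We show that $\mathrm{OPT}\le C$ if and only if the formula is satisfiable. Condition (2) can be rewritten as

$$\sum_{v\le j}(N-\alpha_v)\le\sum_{a\le q}\min(D_a,js_a)\quad\text{for all }0\le j\le M.\tag{3}$$

*From a network to an assignment.* Take a resistant network of cost at most $C$. In Lemma 1 we have $y\le C/c=O^*(s)$, so $c-Q-y>0$. By Lemmas 1 and 2, $y=0$, the list $\mathbf s$ is a code, and the cost equals $\Phi(\mathbf s)$.

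The first $j$ relays therefore have total degree at most $gj+\sum_{a\le q}\min(D_a,js_a)$. Relay $v$ has degree at least $g+N-\alpha_v$. So (3) holds, and the assignment is satisfying by Lemma 3.

*From an assignment to a network.* Take the code of a satisfying assignment, and put a protected tree on each of its $q$ core intervals. Since $\alpha_v$ is non-decreasing, (3) remains true with any $j$ relays on the left. By the max-flow min-cut theorem, there are integers $0\le x_{av}\le s_a$ with $\sum_ax_{av}=N-\alpha_v$ and $\sum_vx_{av}\le D_a$. As $D_a\le Ms_a$, we may increase them until $\sum_vx_{av}=D_a$.

Add the following non-protected links:

- all links between core or hub nodes in different clusters;
- $x_{av}$ links between core cluster $a$ and relay $v$;
- all links between hubs and relays;
- for each pair of hubs, links from both hubs to $s$ sensors reserved for that pair.

Core cluster $a$ has degree $T_a$ and each hub has degree $F$, so the cost is $\Phi(\mathbf s)=C$. To verify (1), take a cut that splits no cluster, and let $X$ be a side containing at most $g/2$ hubs. Note that $g/2\ge s_a+s_b$ for all $a,b$.

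*Case 1: $X$ contains two core clusters $a,b$.* A relay $v$ outside $X$ has $x_{av}+x_{bv}$ crossing links to them. A relay inside $X$ has at least as many crossing links to hubs. Hence $d(X)\ge D_a+D_b\ge r_1$, because $4q-6>3q+1$.

*Case 2: $X$ contains exactly one core cluster $a$.* As in Case 1, the relays contribute at least $D_a$. The other core clusters contribute $s_a(N-s_a)$. Each hub has $s_a$ or $N-s_a\ge s_a$ crossing links to the core. So $d(X)\ge D_a+s_a(Q-s_a)=T_a$, which is the right side of (1).

*Case 3: $X$ contains a hub but no core cluster.* Any two hubs are joined by $F$ link-disjoint paths: $N+M$ through core nodes and relays, $s+1$ directly or through their common sensors, and $s+1$ through each other hub. So $d(X)\ge F$.

*Case 4: $X$ contains only relays and sensors.* These are pairwise non-adjacent, and each has degree at least its requirement.

Thus the network is resistant.

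Finally, $n=\Theta(s^3)$, $n-n_1=O^*(s)$, and $c,k_L=O^*(s^2)$, which gives the stated restrictions. The problem is in NP because resistance is checked by maximum flows. The instance has $L=O(m)$ layers and polynomial size. An algorithm running in time $2^{o(L)}n^{O(1)}$ would therefore solve 3-SAT in time $2^{o(m)}$, contradicting the Exponential Time Hypothesis [14]. ∎

For a satisfiable formula, the cluster sizes of every optimal network are given by a code. In a code, $s_a-s_{a+1}\ge\Delta-2>0$ for $a<q$. This gives the following contrast with the designs of [1], which have at most one protected tree.

**Corollary 1.** *For every $m\ge2$ there is an instance with $\Theta(m)$ layers in which the protected links of every optimal network form $6m+2$ trees of pairwise different sizes.*

### B. Networks with a Fixed Set of Protected Links

We now prepare the matching algorithm. Throughout this subsection, $B\ge1$ is a fixed integer and we are given a partition such that:

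- every non-root cluster has size at most $B$ and demand at least 2;
- a feasible multigraph exists, so in particular $R_a\le s_a(n-s_a)$.

We will temporarily use *extra edges*, which ignore the limits $s_as_b$. All other edges are *ordinary*, and saturation refers to ordinary edges only. The first lemma shows that extra edges are cheap to replace.

**Lemma 4.** *Let $G$ be admissible and let $H$ be a multiset of extra edges. In polynomial time one can find an admissible $G'$ with $|G'|\le|G|+(2B+2)|H|$ such that, for all $a\neq\rho$,*

$$\lambda_{G'}(a)\ge\min\{R_a,\lambda_{G+H}(a)\},\qquad d_{G'}(a)\ge\min\{R_a,d_{G+H}(a)\}.$$

*Proof.* Let $V$ be the set of clusters. Let $f(X)$ be the largest value of $\min\{R_a,\lambda_{G+H}(a)\}$ over the clusters $a$ that $X$ separates from $\rho$, or 0 if there are none. A maximum of pairwise requirements across a cut, such as $f$, satisfies [12]

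$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}.\tag{4}$$

Subtracting a cut function preserves (4).

We delete the extra edges one at a time. After deleting $xy$, call $X$ *bad* if $d(X)<f(X)$. A bad set separates $x$ from $y$ and has $f(X)-d(X)=1$. Suppose bad sets exist, and let $\mathcal L$ consist of $V$ and the bad sets containing $x$. The difference of two such bad sets contains neither $x$ nor $y$, so it is not bad. By (4), $\mathcal L$ is closed under union and intersection.

Let $Z(v)$ be the smallest member of $\mathcal L$ containing $v$. Put $X_0=Z(x)$. Obtain $X_{i+1}$ from $X_i$ by adding $Z(v)$ for every $v$ that forms an unsaturated pair with a member of $X_i$. Some unsaturated pair crosses each bad set, since a feasible multigraph exists. So the sets grow strictly until $X_t=V$.

For each $v'\in X_i$, some set of at most $i$ unsaturated pairs crosses all members of $\mathcal L$ that miss $v'$. This is vacuous for $i=0$. For the inductive step, let $v'\in Z(v)$, where $uv$ is unsaturated and $u\in X_i$. A member missing $v'$ misses $v$, so it either misses $u$ or is crossed by $uv$. Taking $v'=y$, we see that at most $t$ ordinary edges repair all bad sets.

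Suppose $t>2B$. Then $X_{B-1}$ and $V\setminus X_{B+1}$ each contain at least $B$ nodes. All pairs between $X_{B-1}$ and $V\setminus X_B$ are saturated, as are all pairs between $X_B$ and $V\setminus X_{B+1}$. If $X_B$ contains $n'$ nodes, then

$$d(X_B)\ge B(n-n')+(n'-B)B=B(n-B).$$

Since $n\ge2B$, this is at least $s_a(n-s_a)\ge R_a$ for every $a\ne\rho$. That contradicts the badness of $X_B$. So at most $2B$ edges are needed, and exhaustive search finds them.

If $x$ or $y$ is a non-root cluster whose degree is now below its demand, it lies in an unsaturated pair, and we add one edge there. ∎

The next lemma turns degrees into connectivity. It uses Mader's theorem [11]: *if a vertex $o$ of a connected multigraph has degree at least four and meets no bridge, then some two edges $ou,ov$ can be replaced by $uv$ without changing the edge-connectivity between any two vertices other than $o$.*

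**Lemma 5.** *Let $G$ be admissible with $d_G(a)\ge R_a$ for all $a\ne\rho$. Suppose every cluster with $\lambda_G(a)<R_a$ has $R_a\le K$ and $s_a\le s_\rho$. Then a feasible multigraph with at most $|G|+(2B+2)K$ edges can be found in polynomial time.*

*Proof.* We work in rounds $j=2,\dots,\lfloor K\rfloor$. Round $j$ achieves $\lambda(a)\ge\min(R_a,j)$ for all $a\neq\rho$. It keeps $d(a)\ge R_a$ and never lowers $\min\{R_a,\lambda(a)\}$.

A round uses one extra edge $xy$, initially a loop at $\rho$, whose ends always have $\lambda\ge j$. Degrees and connectivities include this edge. While some cluster has $\lambda(a)<\min(R_a,j)$, we select an ordinary edge $uv$ with three properties:

(a) $\lambda(u)<j$, and $u,v\notin\{x,y\}$;

(b) the pairs $vx$ and $vy$ are unsaturated;

(c) after subdividing $uv$ and $xy$ and identifying the two new vertices into a vertex $o$, no bridge meets $o$ and $\lambda(u)\ge j$.

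The operation in (c) lowers no connectivity. Apply Mader's theorem in the component of $o$, and then suppress $o$. By (a) and (c), the result is not the original pair of edges. It is therefore $\{ux,vy\}$ or $\{uy,vx\}$.

We make the edge at $v$ ordinary, as (b) permits, and let the edge at $u$ be the extra edge. Non-root degrees and the number of edges are unchanged, and one more cluster has $\lambda\ge j$. At the end of the round, Lemma 4 replaces the extra edge by at most $2B+2$ ordinary edges. It remains to select $uv$.

*Case 1: $j=2$.* Some 2-edge-connected component $X$ avoids $\rho$ and meets at most one bridge. It has at least two clusters, because their degrees are at least 2. Choose $v\in X$ not incident with that bridge, and a neighbor $u$ of $v$. Then (a) and (b) hold. Both $uv$ and $xy$ lie on cycles, counting a loop as a cycle, which gives (c).

*Case 2: $j\ge3$.* The multigraph is now 2-edge-connected. Choose $u$ of largest size among the clusters with $\lambda(u)<\min(R_u,j)$. Then $\lambda(u)=j-1<R_u$. Each of $x,y$ is the root or an earlier choice of $u$ in this round, so $s_x,s_y\ge s_u$.

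Let $X$ be the smallest set containing $u$ that defines a minimum cut between $u$ and $\rho$. The $u$-side of every such cut contains $X$ and avoids $x,y$.

Suppose every neighbor $v\in X$ of $u$ formed a saturated pair with $x$ or $y$. Each would send at least $s_vs_u$ edges out of $X$, which is at least its number of edges to $u$. This would give $d(X)\ge d(u)\ge j$, a contradiction.

So some neighbor $v\in X$ satisfies (b). The operation in (c) adds two edges to every minimum cut between $u$ and $\rho$, on whichever side $o$ is placed. Hence (c) holds. ∎

Lemma 5 is too costly if a few clusters have very large demands. The next lemma serves those clusters first.

**Lemma 6.** *Fix $h$. Let $\mathcal T$ be a set of at most $h$ non-root clusters, and suppose all other non-root clusters are single nodes. Let $\nu^*$ be the least size of a feasible multigraph. In polynomial time one can find an admissible $G$ with $d_G(a)\ge R_a$ for all $a\ne\rho$, with $\lambda_G(a)\ge R_a$ for $a\in\mathcal T$, and with*

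$$|G|\le(1+1/B)\nu^*+O_{B,h}(1).$$

*Proof.* Let $G^*$ be feasible of size $\nu^*$. For each $a\in\mathcal T$, fix an integral flow of value $R_a$ from $a$ to $\rho$, with unit edge capacities. Label each end of each edge by the vector $\xi\in\{-1,0,1\}^{\mathcal T}$ of outflows there. The two ends of an edge have opposite labels.

*Step 1: light and heavy clusters.* Put $\theta=1/(8B(B+1)(h+1))$. Let $\mu(D)$ count the clusters of degree greater than $D$ in $G^*$. Since $\sum_{D\ge1}\mu(D)\le2\nu^*$, comparison with the harmonic series gives a positive integer $D\le\lceil e^{2/\theta}\rceil$ with $D\mu(D)\le\theta\nu^*$.

Call a cluster outside $\mathcal T\cup\{\rho\}$ *light* if its degree in $G^*$ is at most $D$. Call all other clusters *heavy*. Light clusters are single nodes of demand at most $D$, and nodes of equal demand are interchangeable. So, up to symmetry, there are polynomially many choices for $D$ and the light set. We try them all, keep the smallest output, and analyze the correct choice.

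*Step 2: a linear program.* There are two kinds of choices.

- Each light cluster $v$ chooses a *pattern*. This is a list of between $R_v$ and $D$ labeled edge ends whose labels sum to zero. Each end either leads to a specified heavy cluster, at cost 1, or is *open*, at cost $1/2$. At most $s_a$ ends lead to heavy cluster $a$, where they receive the opposite labels.
- Each pair of nodes in different heavy clusters chooses either no edge or a labeled edge of cost 1.

Give every option a nonnegative variable, and require the variables of each choice to sum to 1. Then add the following coupling constraints.

- Each heavy $a\ne\rho$ has degree at least $R_a$.
- Its labels sum to $R_a$ times the unit vector of $a$ if $a\in\mathcal T$, and to zero otherwise.
- For each $\xi\ne0$, the open ends labeled $\xi$ and $-\xi$ have equal total weight.

There are $\kappa\le(h+1)(\mu(D)+h)+3^h$ coupling constraints. The program has polynomial size, and $G^*$ gives a solution of cost $\nu^*$.

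Compute a vertex solution of minimum cost. Its number of positive variables exceeds the number of choices by at most $\kappa$. Hence at most $2\kappa$ variables are fractional.

*Step 3: rounding.* For options of value 1, create their specified edges as ordinary edges. Then, as long as possible, pair two of their open ends that have opposite labels and lie at distinct non-adjacent light clusters. This gives an admissible multigraph with at most $\nu^*$ edges.

If an end labeled $\xi$ remains at $v$, then all remaining ends labeled $-\xi$ lie at $v$ or its light neighbors, so there are at most $D(D+1)$ of them. If only one of the labels $\pm\xi$ remains, its surplus is balanced by fractional patterns. So at most $3^hD(D+1)+2\kappa D$ ends remain. Join each to $\rho$ by an extra edge.

Also create all edges of all fractional options as extra edges, sending open ends to $\rho$. The total number of extra edges is at most

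$$4\kappa D+3^hD(D+1)\le4(h+1)\theta\nu^*+O_{B,h}(1).$$

All degree demands are now met. Multiply each label by the value of its option. For each $a\in\mathcal T$, this gives a flow with at most one unit per edge, with outflow $R_a$ at $a$, and conserved outside $\{a,\rho\}$. Thus $\lambda(a)\ge R_a$. Lemma 4 and the choice of $\theta$ complete the proof. ∎

### C. Near-Optimal Strategy and Construction of IoT Networks

**Proposition 2.** *For every fixed $\varepsilon>0$, a resistant network of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in deterministic polynomial time. The number of layers, their sizes and levels, and the ratio $c\ge1$ are arbitrary.*

*Proof.* We first remove level 0. In an optimal network, let $U$ be the set of nodes in the 2-edge-connected component of the root. Nodes outside $U$ have requirement 1, so by symmetry $U=\{1,\dots,n'\}$. The network induced on $U$ is resistant for the requirements $\max(r_i,2)$, and at least $n-n'$ links lie outside it. We may therefore try every such $n'$, solve that instance, and attach each remaining node by one non-protected link. From now on all $r_i\ge2$.

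Let $B=\lceil10/\varepsilon\rceil$. Take an optimal design with $p$ protected and $\nu$ non-protected links. Merge every non-root cluster of size greater than $B$ into the root. This preserves feasibility. Each merged cluster already had at least $B$ protected links, so the new design has $p'\le(1+1/B)p$ protected links.

The degrees sum to at most $2\nu$. Apart from the $B^2$ non-root clusters of largest demand, all demands are therefore at most $K=2\nu/B^2$. Note that $(2B+2)K\le8\nu/B$. The algorithm runs the searches of both cases below and returns the cheapest resistant network found.

*Case 1: $p'<B^3$.* Enumerate the polynomially many partitions that need fewer than $B^3$ protected links. For the correct one, let $\mathcal T$ consist of the $B^2$ non-root clusters of largest demand (all of them, if there are fewer) and all non-root clusters with more than one node. Apply Lemma 6 with $h=B^2+B^3$. Any cluster that still lacks connectivity is a single node of demand at most $K$, so Lemma 5 applies. The result has at most $(1+9/B)\nu+O_B(1)$ non-protected links.

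*Case 2: $p'\ge B^3$.* Merge those at most $B^2$ clusters into the root too. There are now at most $(1+1/B)^2p$ protected links. The root has size greater than $B$, and all remaining demands are at most $K$.

Call a partition *canonical* if the root is an initial interval of nodes, followed by intervals of non-increasing sizes at most $B$. There are at most $(n+1)^B$ canonical partitions. We claim that the one with our present root size and cluster sizes has an admissible multigraph with at most $\nu$ edges that meets all degree demands.

Suppose non-root clusters $a,b$ have $s_a<s_b$ and $d(a)>d(b)$. Let $x_{av}$ denote edge multiplicities. Move $d(a)-d(b)$ edge ends from $a$ to $b$, using at most $(x_{av}-x_{bv})^+$ edges to each $v\ne a,b$. This swaps the two degrees and preserves admissibility. By repeating it, we sort the degrees in the order of the sizes.

The $i$-th non-root canonical cluster starts no earlier than the $i$-th old one, when these are ordered by least node. Its demand is therefore at most the $i$-th largest old demand. That in turn is at most $K$ and at most the $i$-th largest degree, which proves the claim.

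This partition also has a feasible multigraph. Indeed, the root is a largest cluster, so saturating all pairs gives $\lambda(a)=s_a(n-s_a)\ge R_a$, using paths of length at most two.

For each canonical partition, we compute a smallest admissible multigraph meeting the degree demands, if one exists. Its complement is a maximum capacitated $b$-matching, so this takes polynomial time [15]. For the correct partition, Lemma 5 then gives at most $(1+8/B)\nu$ non-protected links.

In both cases the cost is at most $(1+9/B)\mathrm{OPT}+O_B(1)$. Since $\mathrm{OPT}\ge n-1$, this is at most $(1+\varepsilon)\mathrm{OPT}$ unless $n$ is bounded in terms of $B$. Those instances are solved exhaustively. ∎

The costs in Proposition 1 are integers bounded by a polynomial in $n$. A scheme that is also polynomial in $1/\varepsilon$ would solve those instances exactly.

**Corollary 2.** *With an unbounded number of layers, the design problem has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP.*

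## IV. Case Study

A small battlefield network shows the effect behind the reduction. Take 15 soldiers with $k_1=1$, two ground vehicles with $k_2=5$, six aerial vehicles with $k_3=21$, and $c=20$.

Form three protected pairs of aerial vehicles and add all 12 links between different pairs. Link both ground vehicles to all six aerial vehicles. For each two pairs, link five soldiers once to each of them. Any two pairs are then joined by $9+9+4=22$ paths with no common non-protected link. The network is resistant and costs $60+12+12+30=114$.

To see that this is optimal, note that any network of cost at most 114 has $p\le5$. Apply Lemma 1 with $Q=6$. If the aerial vehicles lie in $z\ge2$ clusters, the cost is at least $120+2z-\sum_{a<b}s_as_b$:

| $z$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Largest value of $\sum_{a<b}s_as_b$ | 9 | 12 | 13 | 14 | 15 |
| Lower bound on the cost | 115 | **114** | 115 | 116 | 117 |

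If $z=1$, the five protected links cost 100, and the degrees of the other nodes require at least 21 more links. Every optimal network therefore uses three protected pairs.

## V. Conclusion

Unless P = NP, the exact two-layer solution of [1] has no efficiently computable extension to arbitrarily many layers, even when almost all devices lie in the least critical layer. Any fixed accuracy can still be reached in polynomial time. The exponent of our scheme grows rapidly with $1/\varepsilon$, so it settles approximability rather than providing a practical method. Our reduction lets both $L$ and $c$ grow, and it does not determine the exact complexity when either is fixed.
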